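# Learning Unions of Minor Closed Graph Classes with Membership and Equivalence Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether a union of minor closed classes of graphs can be learned in time polynomial in the obstruction sets of its parts, which may be far smaller than the obstruction set of the union. When the obstructions of the parts are connected, it is shown that unions of any number of classes can be properly learned in polynomial time from membership and equivalence queries. A single disconnected obstruction changes the answer. Unions of two classes are then as hard to learn as arbitrary Boolean formulas, and so are not learnable under standard cryptographic assumptions.

## 1 Introduction

This paper is about identifying classes of graphs that are described by alternatives, such as the graphs that are planar or have treewidth at most five. If each alternative is closed under taking minors, then so is their union. By the theorem of Robertson and Seymour [15], each part and also the union has a finite set of minimal excluded minors, its obstruction set.

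Shawe-Taylor, Domingo, Bodlaender and Abello [16] showed that a minor closed class can be learned from membership and equivalence queries in time polynomial in the size of its obstruction set and of the longest counterexample. Domingo and Shawe-Taylor [12] added a negative result for equivalence queries alone. For a union, however, the obstruction set is an expensive description. An obstruction of the union must contain an obstruction of every part, and these can overlap in many ways. Bounding such *intertwines* and computing them from the parts have been substantial problems in their own right [13, 11, 2]. We will see that two connected graphs of size $O(m^2)$ can have $2^m$ intertwines.

It is therefore natural to ask whether a union can be learned at the cost of its parts. The question does not appear to have been studied. In the Boolean analogue given in [16], that of monotone DNF, it has an immediate answer for two parts, since the conjunction of two formulas can be multiplied out.

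For graphs the answer depends on connectivity. Suppose first that all obstructions of the parts are connected, as they are for planarity, for linkless and knotless embeddability, and for bounded treewidth and pathwidth. We give a polynomial time algorithm that recovers the parts and their obstruction sets, however many parts there are, although the Teacher only answers questions about the union. If each part has one obstruction, membership queries suffice.

Suppose next that there are just two parts, and that just one obstruction of one of them is disconnected, namely the graph $2K_3$ consisting of two disjoint triangles. We show that learning the union is then as hard as learning arbitrary Boolean formulas. Thus neither the restriction to one part in [16] nor our restriction to connected obstructions can be relaxed, unless RSA and related cryptosystems can be broken.

The query model is due to Angluin [3, 4]. Our algorithm keeps one example for each part and refines it as learning proceeds, a pattern familiar from monotone formulas [4], Horn formulas [5] and unions of tree patterns [8]. Replacing an example by all of its immediate predecessors resembles the use of frontiers for conjunctive queries [10]. A particular difficulty here is that minor testing is NP-complete, so the Learner cannot afford to evaluate its own conjectures.

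The negative result is a reduction in the style of [14, 7]. Angluin and Kharitonov [7] proved hardness for unions of unboundedly many finite automata, where unions of two are easy. We borrow the device of rejecting inconsistent copies of a variable from the study of read-restricted formulas [6, 7]. Recursive gadgets for formulas have also been used for alignment problems [1], and matching methods for subgraph isomorphism in shallow graphs [9].

Section 2 fixes the terminology and states the results that we quote. Section 3 contains the algorithms and Section 4 the reduction. The last section discusses other orders and some open questions.

## 2 Definitions and Known Results

Graphs are finite and simple. The null graph is allowed, and does not count as connected. The size of $G$ is $|G|=|VG|+|EG|$, and $G+H$ denotes a disjoint union. A *one-step minor* of $G$ results from deleting an edge, deleting a vertex or contracting an edge. There are at most $2|G|$ of these, all smaller than $G$. We write $H\preceq G$ if $H$ can be reached from $G$ in zero or more such steps. Equivalently, $G$ has a *model* of $H$: disjoint connected *branch sets*, one for each vertex of $H$, with an edge between the branch sets of any two adjacent vertices.

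For a list $B$ of graphs, $\mathrm{Ex}(B)$ is the class of graphs having no minor in $B$. For a minor closed class $\mathcal G$, the obstruction set $\mathrm{ob}(\mathcal G)$ consists of the $\preceq$-minimal graphs outside $\mathcal G$. We have $\mathcal G=\mathrm{Ex}(\mathrm{ob}(\mathcal G))$, and every list $B$ with $\mathrm{Ex}(B)=\mathcal G$ includes $\mathrm{ob}(\mathcal G)$.

**Theorem 1** *[15] Obstruction sets of minor closed classes are finite.*

A non-empty minor closed class is *additive* if it is closed under disjoint unions. The next lemma is standard.

**Lemma 2** *A minor closed class is additive if and only if all of its obstructions are connected. An additive class contained in a finite union of minor closed classes is contained in one of them.*

**Proof:** A connected minor of $G+H$ is a minor of $G$ or of $H$, whereas an obstruction with several components is the sum of two members of the class. For the second statement, suppose that the additive class has a member outside each class of the union. The sum of these members then lies outside the union. ∎

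We represent a union by a sequence $(B_1,\dots,B_t)$ of lists of graphs, standing for $\mathrm{Ex}(B_1)\cup\dots\cup\mathrm{Ex}(B_t)$. Its size is $t$ plus the sizes of all the listed graphs. There are two representation classes to consider:

- ◇ $R_{\cup}$, in which the graphs are arbitrary;
- ◇ $R_{\mathrm{conn}}$, in which they are all connected.

Let $\mathcal G$ be a finite union of additive classes. By Lemma 2, it has finitely many maximal additive subclasses, which we call its *parts*, and each of them occurs in every representation of $\mathcal G$ in $R_{\mathrm{conn}}$. The obstruction sets of the parts therefore form the unique smallest such representation, up to order.

The Learner may put two kinds of question about the target class $\mathcal G$.

- ◇ A **membership** query names a graph, and the answer says whether it belongs to $\mathcal G$.
- ◇ An **equivalence** query names a conjecture. The Teacher either accepts it as a description of $\mathcal G$, or returns a graph on which it is wrong.

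A Learner runs in *polynomial time* if, at every moment, the time used is polynomial in the size of the target and of the longest counterexample received so far.

Two results on Boolean formulas will be needed. Formulas use the connectives $\wedge,\vee,\neg$. We say that *formulas are learnable* if there is an algorithm which, given $n$ and $t$, learns every formula of size at most $t$ in $n$ variables, in time polynomial in $n$ and $t$. It may use membership queries, and equivalence queries whose conjectures are Boolean circuits.

**Theorem 3** *[7] Assume that at least one of the following is intractable: inverting RSA, factoring Blum integers, or recognising quadratic residues modulo a composite. Then formulas are not learnable.*

The result in [7] is stated for prediction with membership queries. It implies the version above, because equivalence queries about circuits can be replaced by random sampling [4].

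**Theorem 4** *[17] Every formula of size $t$ is equivalent to one of depth $O(\log t)$.*

## 3 Learning unions of additive classes

We begin with the positive result.

**Theorem 5** *The class $R_{\mathrm{conn}}$ is learnable in polynomial time with membership and equivalence queries, all conjectures being in $R_{\mathrm{conn}}$. Suppose that the target has $r$ parts, with $k$ obstructions in total, and that counterexamples have size at most $n$. Then at most $r+k+1$ equivalence queries and $r+k+2rkn^2$ membership queries are made. Apart from repetitions, the final lists are exactly the obstruction sets of the parts.*

**Proof:** Let $\mathcal G_1,\dots,\mathcal G_r$ be the parts of the target $\mathcal G$, and put $I(P)=\{i: P\in\mathcal G_i\}$. Additivity gives
$$I(P+M)=I(P)\cap I(M).$$
A membership query on $P+M$ thus asks whether $P$ and $M$ lie in a common part. With each list $B_j$ the algorithm stores a positive example $P_j$, which it uses to restrict attention to the parts in $I(P_j)$.

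```
Procedure Descend(Var P, H);
  /* throughout, P is in the target and P + H is not */
  Repeat
    Moved := False;
    For each one-step minor M of H, While Not Moved Do
      If Member(P + M) Then P := P + M
      Else Begin H := M; Moved := True End;
  Until Not Moved;

t := 0;
While Not Equivalent((B[1],...,B[t]), G) Do
  /* G is the counterexample */
  If Member(G) Then Begin
    t := t + 1;  P[t] := G;  B[t] := empty list
  End Else
    For j := 1 To t Do Begin
      H := G;  Descend(P[j], H);  append H to B[j]
    End;
Return (B[1],...,B[t]);
```

Consider a call of `Descend` with $P\in\mathcal G$ and $H=G\notin\mathcal G$. Both branches of its test preserve the conditions $P\in\mathcal G$ and $P+H\notin\mathcal G$. In the last pass, every one-step minor of $H$ is added to $P$. So on return, for every $i\in I(P)$, the class $\mathcal G_i$ contains all one-step minors of $H$ but not $H$ itself. Hence $H\in\mathrm{ob}(\mathcal G_i)$, and in particular $H$ is connected. Also $H\preceq G$, and the set $I(P)$ can only have become smaller during the call.

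We claim that the following hold whenever an equivalence query is made:

1. the sets $I(P_1),\dots,I(P_t)$ are non-empty and pairwise disjoint;
2. every graph in $B_j$ is an obstruction of $\mathcal G_i$ for every $i\in I(P_j)$.

Both are vacuous at the start, and the previous paragraph shows that they survive a negative counterexample. A positive counterexample $G$ has a minor in every list $B_j$. By (2), the non-empty set $I(G)$ is then disjoint from every $I(P_j)$. The claim follows by induction.

By (1) there are at most $r$ positive counterexamples. To count the negative ones, add up over all $j$ the number of isomorphism types in $B_j$. By (1) and (2), this total never exceeds $k$. A negative counterexample $G$ lies in $\mathrm{Ex}(B_j)$ for some $j$, and the minor of $G$ appended to that list is of a new type. The Learner need not know which $j$ this is, since it treats them all. So there are at most $k$ negative counterexamples.

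On termination, choose $i\in I(P_j)$. The class $\mathrm{Ex}(B_j)$ is additive, is contained in $\mathcal G$, and by (2) contains $\mathcal G_i$. By maximality it equals $\mathcal G_i$, so $B_j$ lists exactly $\mathrm{ob}(\mathcal G_i)$. Every part occurs, by Lemma 2, and occurs only once, by (1).

It remains to bound the work. There are at most $rk$ calls of `Descend`. Each makes at most $n$ passes of at most $2n$ queries, and enlarges $P_j$ by at most $2n^3$. One further membership query is spent on each counterexample. All graphs and conjectures therefore have polynomial size, and the algorithm performs no minor test or isomorphism test. ∎

If the smallest representation itself is wanted, the repetitions can be removed with at most $rk$ more equivalence queries. By the maximality of the parts, omitting an entry leaves the conjecture correct exactly when that entry is repeated in its list.

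When each part has a single obstruction, counterexamples can be dispensed with.

**Theorem 6** *Let $H_1,\dots,H_r$, with $r\ge1$, be connected graphs, none a minor of another. They can be found in polynomial time from membership queries alone to $\mathcal G=\mathrm{Ex}(H_1)\cup\dots\cup\mathrm{Ex}(H_r)$.*

**Proof:** Query $K_1,K_2,\dots$ until some $K_h$ is outside $\mathcal G$. Then $h=\max_i|VH_i|$. Starting from $(K_h)$, we maintain a list of graphs whose sum is outside $\mathcal G$. As the $H_i$ are connected, this says that each $H_i$ is a minor of some entry.

A *step* replaces one entry by all of its one-step minors, provided that the sum remains outside $\mathcal G$. After each step we delete entries for as long as the sum remains outside $\mathcal G$. Each surviving entry then contains some $H_i$ that no other entry contains, so at most $r$ entries survive.

Let $w_i$ be the largest size of an entry containing $H_i$. No step or deletion increases any $w_i$. A step decreases $w_i$ if $H_i$ was contained only in the replaced entry. There are therefore at most $r|K_h|$ steps.

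When no step is possible, every entry contains some $H_i$ that none of its one-step minors contains, and so is isomorphic to that $H_i$. Conversely, every $H_i$ is a minor of an entry. Since the $H_i$ are incomparable, it is itself an entry. ∎

## 4 Learning the union of two classes

Theorem 5 relies on being able to place a second graph beside the one under examination. We now show what happens when a single obstruction forbids this.

**Theorem 7** *Consider the unions $\mathcal G_1\cup\mathcal G_2$ of two minor closed classes in which $\mathcal G_2$ is additive and $2K_3$ is the only disconnected obstruction of $\mathcal G_1$. Suppose that these can be learned with membership and equivalence queries in polynomial time, the size of the target being that of $(\mathrm{ob}(\mathcal G_1),\mathrm{ob}(\mathcal G_2))$. Then formulas are learnable.*

*This holds whether the conjectures are members of $R_\cup$ with any number of lists, Boolean circuits whose inputs are tests $A\preceq G$ for listed graphs $A$, or members of any polynomially evaluable representation class.*

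The formula will be hidden in one excluded minor of $\mathcal G_1$. The class $\mathcal G_2$ acts as a screen: a Learner descending towards the hidden graph enters $\mathcal G_2$ before reaching it. We carry out the construction for multisets of points in the plane, and then translate it into graphs.

Order $\mathbb Z^2$ by coordinates, and call the second coordinate of a point its *row*. For finite multisets $S$ and $T$, write $S\sqsubseteq T$, and say that $T$ *dominates* $S$, if some injection sends each point of $S$ to a point of $T$ that is at least as large. Put
$$\delta(S,T)=\max_U\,\bigl(|S\cap U|-|T\cap U|\bigr),$$
where $U$ ranges over the upward closed subsets of $\mathbb Z^2$, including the empty set. By Hall's theorem, $S\sqsubseteq T$ if and only if $\delta(S,T)=0$.

Fix a formula $F$ built from binary $\wedge$ and $\vee$ gates, whose $m$ leaves carry distinct variables. Given $z,\sigma\in\{0,1\}^m$, we assign to each subformula a square of lattice points containing equally many *items* and *bins*. Below, $K_1$ and $K_2$ are the sides of the squares of $F_1$ and $F_2$, counted in points.

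- ◇ Leaf $j$ has the square $\{0,1\}^2$, with an item at $(0,z_j)$ and a bin at $(0,1-\sigma_j)$.
- ◇ $F_1\vee F_2$ has a square of side $K_1+K_2$. The square of $F_1$ is moved to its lower left corner, and that of $F_2$ to its upper right corner.
- ◇ $F_1\wedge F_2$ has a square of side $K_1+K_2+2$, with a new item at its lower left corner and a new bin at its upper right corner. The concentric square of side $K_1+K_2$ holds the square of $F_1$ in its upper left corner, and that of $F_2$ in its lower right corner.

**Lemma 8** *The items $S$ and the bins $T$ of $F$ satisfy $\delta(S,T)=F(z_1\sigma_1,\dots,z_m\sigma_m)$.*

**Proof:** At a leaf, the item fails to lie below or at the bin exactly when $z_j=\sigma_j=1$. At a gate, let $\delta_1,\delta_2\in\{0,1\}$ be the values for the two subformulas.

For $\vee$, an upward closed set that meets the lower square contains the whole upper square, which then contributes $0$. So only one square contributes, and $\delta\le\max(\delta_1,\delta_2)$. The upward closure of an optimal subset of either square shows that equality holds.

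For $\wedge$, an upward closed set has value $0$ if it misses the square or contains the new item. Any other contains the new bin, and has value at most $\delta_1+\delta_2-1$. Points in different subsquares are incomparable, so this bound is attained by the upward closure of the new bin together with optimal subsets of both subsquares. Hence $\delta=\max(0,\delta_1+\delta_2-1)=\delta_1\delta_2$. ∎

Let the square of $F$ be $\{0,\dots,K-1\}^2$, where $K\le4m$, and let $(p_j,q_j)$ be the lower left corner of the square of leaf $j$. Put
$$N=2K,\qquad \omega=(N,N),\qquad f_j=N-1-q_j .$$
Thus $p_j<K\le f_j<N$. From now on all multisets lie in $\{0,\dots,N\}^2$.

For $\sigma\in\{0,1,*\}^m$, let $T_\sigma$ consist of $\omega$, the bins introduced at the $\wedge$ gates, and two points for each leaf $j$:
$$
\begin{array}{ll}
(f_j,q_j),\ (p_j,q_j+1) & \text{if }\sigma_j=0,\\
(p_j,q_j),\ (f_j,q_j+1) & \text{if }\sigma_j=1,\\
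(p_j,q_j),\ (p_j,q_j+1) & \text{if }\sigma_j=*.
\end{array}
$$
We call $\sigma$ *full* if it has no entry $*$, and write $T_*$ when every entry is $*$. For full $\sigma$, the points of $T_\sigma$ inside the square of $F$ are precisely its bins.

The points of $T_\sigma$ lie in distinct rows, and the rows used do not depend on $\sigma$. An injection witnessing $T_\sigma\sqsubseteq T_\tau$ must therefore preserve rows, which gives
$$T_\sigma\sqsubseteq T_\tau\iff \tau_j=\sigma_j\text{ whenever }\sigma_j\ne *. \tag{1}$$

Let $J=\{\omega,(f_1,q_1),\dots,(f_m,q_m)\}$, and let $S_z$ consist of $J$ and the items of $F$. For full $\sigma$, the set $T_\sigma$ has exactly $m+1$ points with first coordinate at least $K$. They dominate $J$, and $J$ needs all of them. The items are left with the bins, so by Lemma 8,
$$S_z\sqsubseteq T_\sigma\iff F(z_1\sigma_1,\dots,z_m\sigma_m)=0. \tag{2}$$

For $0\le i\le N$, let $X_i$ and $Y_i$ be the numbers of points of $T_\sigma$ whose first, respectively second, coordinate is at least $i$. These numbers are positive, and are the same for all full $\sigma$. Let $L_0$ be the family of the following multisets:

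(a) $X_i+1$ copies of $(i,0)$, for each $i$;

(b) $Y_i+1$ copies of $(0,i)$, for each $i$;

(c) $\{\omega,(f_j,q_j+2)\}$, for each leaf $j$.

**Lemma 9** *A multiset $T$ dominates both $T_*$ and $J$, and dominates no member of $L_0$, if and only if $T=T_\sigma$ for some full $\sigma$.*

**Proof:** Let $\sigma$ be full. Then $T_\sigma$ dominates $T_*$ and $J$, and dominates no multiset of type (a) or (b). A point of $T_\sigma$ other than $\omega$ with first coordinate at least $f_j$ belongs to a leaf $j'$ with $q_{j'}\le q_j$. Its row is at most $q_j+1$, which rules out type (c).

Conversely, let $T$ have the stated properties. By (a) and (b) with $i=0$, we have $|T|\le|T_*|$. Summing the same bounds over $i\ge1$ shows that each of the two coordinate sums of $T$ is at most the corresponding sum for a full $T_\sigma$. For the second coordinate, this is also the sum for $T_*$. An injection witnessing $T_*\sqsubseteq T$ is therefore a bijection that preserves rows. So $T$ has exactly one point in each row used by $T_*$, at or to the right of the point of $T_*$.

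Now take an injection witnessing $J\sqsubseteq T$. By (c), it sends $(f_j,q_j)$ into row $q_j$ or row $q_j+1$. Put $\sigma_j=0$ in the first case and $\sigma_j=1$ in the second. In every row, the point of $T$ is now at or to the right of the point of $T_\sigma$. The bound on the sum of the first coordinates forces $T=T_\sigma$. ∎

We turn to graphs. Let $\mathcal A$ be the class of graphs that become a forest of stars after deleting at most one vertex. It is minor closed. For a multiset $S$, define a connected graph $\Gamma(S)\in\mathcal A$ as follows. It has a *root*, and for each point $(p,q)$ of $S$ a star with $N+2+q$ leaves. The centre of this star and $p+1$ of its leaves are joined to the root.

In the other direction, let $v$ be a vertex of a graph $G$ such that $G-v$ is a forest of stars. Consider a star of $G-v$ with $b\ge2$ leaves, $a$ of them adjacent to $v$. Put $e=0$ if its centre is adjacent to $v$, and $e=1$ otherwise. Let
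$$p=a-e-1,\qquad q=b-e-N-2 .$$
If $p,q\ge0$, the star contributes the point $(\min(p,N),\min(q,N))$. The multiset of all contributed points is the *profile* of $G$ at $v$. The profile of $\Gamma(S)$ at its root is $S$.

**Lemma 10** *Let $T$ be a profile of $G\in\mathcal A$, and let $|S|\ge2$. Then $\Gamma(S)\preceq G$ if and only if $S\sqsubseteq T$.*

**Proof:** Suppose that $S\sqsubseteq T$. In each contributing star with $e=1$, contract the edge from the centre to one leaf adjacent to $v$. The resulting graph has $\Gamma(S)$ as a subgraph.

Conversely, take a model of $\Gamma(S)$ in $G$. Since $|S|\ge2$, deleting any one vertex other than the root leaves a triangle in $\Gamma(S)$. As $G-v$ is a forest, $v$ must lie in the branch set of the root.

The star of a point $(p,q)\in S$ is thus modelled inside one star of $G-v$, its *host*. Its centre has at least two neighbours in the star, so the branch set of that centre contains the centre of the host. Distinct points therefore have distinct hosts, and each leaf is modelled by a single leaf of the host. The only possible neighbours of a host leaf are the host centre and $v$. Hence the $p+1$ leaves joined to the root are modelled by leaves adjacent to $v$.

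Suppose that the host has $e=1$. The edge between the branch sets of the centre and the root then passes through a further host leaf, which lies in one of these two branch sets. This leaf is adjacent to $v$, either through that edge or because the branch set of the root is connected. In all cases, then, the host has $a\ge p+1+e$ and $b\ge N+2+q+e$. So it contributes a point at least as large as $(p,q)$. ∎

The Learner may mention any graph in a conjecture, so we also need a general minor test for the graphs $\Gamma(T)$.

**Lemma 11** *Given an arbitrary graph $A$ and a graph $G=\Gamma(T)$, one can decide in polynomial time whether $A\preceq G$.*

**Proof:** Assume that $A$ is not null and that $d=|VG|-|VA|\ge0$. Since $G$ is connected, any model can be extended so that the root lies in a branch set, say that of $u$. We try every $u\in VA$.

Each other branch set is a single leaf or contains a centre. In the second case it can be shrunk to that centre, which is adjacent to the root and to the rest of its star. Leaves can be dropped from the branch set of $u$, because every centre is adjacent to the root. So we must decide whether $A$ is a subgraph, with $u$ at the root, of a graph obtained from $G$ by contracting at most $d$ edges between the root and centres.

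For this, $A-u$ must be a forest of stars, and those of its components that have an edge must be placed in distinct uncontracted stars. The isolated vertices of $A-u$ that are adjacent to $u$ need unused neighbours of the root. Its other isolated vertices may go anywhere, and there is room for them because at most $d$ edges are contracted.

Consider a star of $G$ with $b$ leaves, $a$ of them joined to the root. The number of unused neighbours of the root that it can supply is

- ◇ $b$, if it is contracted;
- ◇ $a+1$, if it is neither contracted nor assigned a component;
- ◇ $\min(a-a',\,b-b')$, if it is assigned a star with $b'$ leaves, $a'$ of them adjacent to $u$.

The last assignment is possible exactly when the stated number is non-negative. For a component $K_2$ we take the better of the two choices of centre.

Maximising the total supply is a weighted bipartite matching problem. The stars of $G$ form one side. The other consists of the components with an edge, all of which must be matched, and $d$ optional tokens standing for contractions. We accept if the optimum is at least the number of isolated vertices of $A-u$ adjacent to $u$. ∎

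**Proof of Theorem 7:** Let $\varphi$ be an unknown formula of size at most $t$ in $n$ variables. Apply Theorem 4, move the negations to the leaves, and duplicate subformulas where necessary. This makes $\varphi$ equivalent to a complete binary tree of alternating $\wedge$ and $\vee$ gates, with literals at the leaves, whose depth is $O(\log t)$ and depends only on $t$.

Replace each leaf of this tree by a disjunction of $2n$ leaves, labelled with all $2n$ literals. Let $F$ be the resulting tree of binary gates, let $m$ be its number of leaves, and let $\ell_j$ be the label of leaf $j$. Then $F$ and its labels depend only on $n$ and $t$, and $m$ is polynomial in these. For a suitable $z\in\{0,1\}^m$,
$$\varphi(x)=F\bigl(z_1\ell_1(x),\dots,z_m\ell_m(x)\bigr)\qquad\text{for all }x\in\{0,1\}^n. \tag{3}$$

Write $\sigma(x)=(\ell_1(x),\dots,\ell_m(x))$. Let $L_1$ consist of the sets $T_\sigma$ for which $\sigma$ has exactly two entries other than $*$, and these give contradictory values to two literals of the same variable. Put $L=L_0\cup L_1$. By Lemma 9 and (1),

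$$T\text{ dominates }T_*\text{ and }J\text{ and no member of }L\iff T=T_{\sigma(x)}\text{ for some }x. \tag{4}$$

Let $\mathcal A^+$ be the additive class of graphs all of whose components are in $\mathcal A$. Define
$$
\begin{aligned}
\mathcal G_1&=\mathcal A^+\cap\mathrm{Ex}\bigl(\{2K_3,\ \Gamma(S_z)\}\cup\{\Gamma(S):S\in L\}\bigr),\\
\mathcal G_2&=\mathcal A^+\cap\mathrm{Ex}\bigl(\Gamma(T_*)\bigr),
\end{aligned}
$$
and let $\mathcal G=\mathcal G_1\cup\mathcal G_2$. By Theorem 1 and Lemma 2, $\mathrm{ob}(\mathcal A^+)$ is a fixed finite set of connected graphs. The family $L$ has $O(m^2)$ members, and each graph displayed has size $O(m^2)$. So the two obstruction sets have total size $O(m^4)$, and $2K_3$ is their only disconnected member. All the multisets in use have at least two points, so Lemma 10 applies to them.

We run the supposed Learner on the target $\mathcal G$. A membership query on a graph $G$ is answered by the first of the following rules that applies.

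1. If $G\notin\mathcal A^+$, answer no.
2. Compute a profile of each component. If none dominates $T_*$, then $G\in\mathcal G_2$. Answer yes.
3. From here on $G\notin\mathcal G_2$, and some component has a cycle. If two components have cycles, then $2K_3\preceq G$. Answer no.
4. Now exactly one component has a cycle. It is in $\mathcal A$, so $2K_3\not\preceq G$, and no other component can contain any of the graphs $\Gamma(S)$. Let $T$ be its profile, which dominates $T_*$. If $T$ dominates a member of $L$, answer no.
5. Now $G\in\mathcal G$ exactly when $S_z\not\sqsubseteq T$. If $J\not\sqsubseteq T$, answer yes, since $J\subseteq S_z$.
6. Otherwise $T=T_{\sigma(x)}$ by (4), and $x$ can be read from $T$. By (2) and (3), $G\in\mathcal G$ exactly when $\varphi(x)=1$. Ask a membership query on $x$ and pass on the answer.

These rules take polynomial time and do not require knowledge of $z$. Applied to $G_x=\Gamma(T_{\sigma(x)})$, they show that
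$$G_x\in\mathcal G\iff\varphi(x)=1 .$$

Suppose now that the Learner conjectures a class $\mathcal H$. The function $x\mapsto[\,G_x\in\mathcal H\,]$ is computable in polynomial time from the conjecture. This follows from Lemma 11 if the conjecture is built from minor tests, and holds by assumption otherwise. We construct a circuit for this function and submit it as a conjecture for $\varphi$. If it is accepted, we have learned $\varphi$ and stop. If a counterexample $x$ is returned, then $G_x$ is a counterexample to $\mathcal H$, and we give it to the Learner.

Every answer that the Learner receives is correct for $\mathcal G$, and every counterexample has size $O(m^2)$. The simulation therefore takes polynomial time. If it has not stopped earlier, it ends with a correct description of $\mathcal G$, whose circuit computes $\varphi$. ∎

**Corollary 12** *Under any one of the assumptions of Theorem 3, unions of two minor closed classes are not learnable in polynomial time with membership and equivalence queries, for any of the kinds of conjecture in Theorem 7. This remains true if all graphs in the union have pathwidth at most two, and the Learner is told all of the excluded minors except one.*

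**Proof:** Combine Theorems 3 and 7. Graphs in $\mathcal A^+$ have pathwidth at most two, and $\Gamma(S_z)$ is the only listed graph that depends on $\varphi$. ∎

The same construction shows that Theorems 5 and 6 cannot be obtained by learning the obstruction set of the union.

**Proposition 13** *For every $m$ there are connected graphs $H_1,H_2$ of size $O(m^2)$ such that $\mathrm{Ex}(H_1)\cup\mathrm{Ex}(H_2)$ has at least $2^m$ obstructions.*

**Proof:** Take any $F$ with $m$ leaves, and put $H_1=\Gamma(T_*)$ and $H_2=\Gamma(J)$. The $2^m$ graphs $\Gamma(T_\sigma)$ with $\sigma$ full all have the same size and contain both $H_1$ and $H_2$. By Lemma 10 and (1), no two are isomorphic.

Suppose that $G\preceq\Gamma(T_\sigma)$ still contains $H_1$ and $H_2$. By Lemmas 9 and 10, it contains no $\Gamma(S)$ with $S\in L_0$, so its profile is $T_\tau$ for some full $\tau$. Then $\Gamma(T_\tau)\preceq G$, and comparing sizes shows that $G$ is not a proper minor of $\Gamma(T_\sigma)$. Hence each $\Gamma(T_\sigma)$ is an obstruction. ∎

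On this target the algorithm of [16] makes at least $2^m$ equivalence queries. The algorithm of Theorem 6 makes none, and runs in time polynomial in $m$.

## 5 Conclusions

A union of minor closed classes can be learned at the cost of its parts if there is only one part, by [16], or if all obstructions of the parts are connected, by Theorem 5. With two parts and one disconnected obstruction, the problem is as hard as learning Boolean formulas. The reduction is unconditional, while the resulting impossibility statement rests on the assumptions of Theorem 3.

The proof of Theorem 5 uses little about minors. It needs an order generated by polynomially many easily computed steps, each reducing the size, in which the summands of a disjoint union lie below it. It also needs parts that are closed under disjoint unions and have finite obstruction sets. It therefore applies equally to unions of classes defined by finitely many connected excluded immersions, topological minors, subgraphs or induced subgraphs.

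The negative result marks a limit of the analogy with monotone DNF. Two bit strings have a single least upper bound, whereas two graphs can have exponentially many minimal upper bounds. The screen in Section 4 leaves the Learner with informative queries only at these upper bounds, and monotonicity says nothing about how a class behaves on an antichain.

Three questions remain open. The first is whether Theorem 5 extends to parts in which any two members are minors of a third. This would include the graphs embeddable in a fixed surface, but the Learner would have to find the common member without being able to use the disjoint union. The second is whether $\mathrm{Ex}(H_1)\cup\mathrm{Ex}(H_2)$ can be learned in polynomial time when $H_1$ and $H_2$ are disconnected. The third is whether the cryptographic assumption can be removed when conjectures are required to lie in $R_\cup$.
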